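# A critical radius for positive Hodge stars in meshfree exterior calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

Meshfree exterior calculus (MEEC) fixes node volumes by a kernel rule and then solves for edge areas on an $\epsilon$-ball graph. The areas define a Hodge star only if they are positive. We determine how large $\epsilon$ must be for positive areas to exist. For arbitrary volumes on an arbitrary periodic point cloud, a single quadrature norm gives the critical radius up to dimensional constants. For the MEEC volumes on $n$ random points, the critical radius has order $n^{-2/(d+4)}$ when $d\le3$ and $(\log n/n)^{1/d}$ when $d\ge4$. A planar graph therefore needs about $n^{1/3}$ neighbors per node, although $\log n$ suffice for positive stencils without conservation. For $d\le3$ we also identify the limiting probability of feasibility, in terms of the Gaussian membrane field. Below the threshold, we find the exact order at which signed areas blow up.

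## 1 Introduction

A mesh supplies volumes and areas that fit together automatically. On a point cloud both must be manufactured. Shaffer, Kinch, Hsieh and Trask [1] do this in two steps. Each node receives a volume inversely proportional to a kernel count of its neighbors. A quadratic program then finds symmetric edge areas that make the Laplacian exact on quadratics.

Their construction treats positivity of the areas as an optional constraint. Its analysis, however, relies on positivity twice: to make the Hodge Laplacian semidefinite, and to bound the stencil in the truncation estimate. This raises a question: **how large must the $\epsilon$-ball be before the prescribed volumes admit positive areas?**

Experience with individual stencils suggests a fixed multiple of the fill distance. We show that this is false in dimensions one to three. Conservation couples the stencils, and small errors in the volumes accumulate across the domain.

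*Contributions:*

**1. A criterion for arbitrary volumes** (§4.3). One quadrature norm decides whether positive areas exist, up to a constant factor in $\epsilon$. No regularity of the cloud is assumed.

**2. The sharp constant** (§4.3). When the rescaled potential of the volumes has a continuous limit, a convex variational problem locates the transition exactly.

**3. The threshold and its limit law** (§5). We find the order of the critical radius for the MEEC volumes on Poisson clouds in every dimension, and the limiting probability of feasibility for $d\le3$.

**4. The cost of signed areas** (§4.3, §5). We prove solvability of the equality constraints and give matching bounds on the smallest attainable stencil norm.

## 2 Related Work

**Positive and conservative stencils.** Seibold [2] uses Farkas' lemma to construct positive Laplace stencils at a fixed multiple of the fill distance. Ye and Tian [3] treat general elliptic operators. These stencils need not be symmetric. Chiu et al. [4] and Trask, Bochev and Perego [5] obtain conservation from global solves for virtual face data. Wardetzky et al. [6] give obstructions to positive symmetric Laplacians on a fixed triangulation. Here the volumes are fixed and the graph is allowed to grow.

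**Quadrature and summation by parts.** The existence of first-derivative summation-by-parts operators is equivalent to polynomial exactness of their weights [7, 8]. This is the closest precedent we know for Theorem 1. That equivalence does not control the range, sign or size of the off-diagonal coefficients.

**Inverse kernel weights.** Delyon and Portier [9] showed that inverse kernel weights improve on Monte Carlo integration. The fluctuation scale $n^{-1}\epsilon^{-d/2}$, the kernel $\phi*\phi-\phi$ and the reduction to a degenerate U-statistic all appear in their work. Their central limit theorem assumes $n\epsilon^{2d}\to\infty$, which fails at our threshold for $d=2,3$. We prove the version we need.

**Analytical tools.** Patching local rigid motions is a standard route to Korn inequalities; compare [10]. Our variational problem is a higher-order relative of the Hessian duality in [11]. Heat regularization of an empirical potential follows the approach to random matching in [12].

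## 3 Background and Problem Setting

Let $X=\{x_i\}$ be a finite subset of $\mathbb T=\mathbb R^d/\mathbb Z^d$. Give it volumes $m_i>0$ with sum one, and put $\mu=\sum_i m_i\delta_{x_i}$. Let $\epsilon$ be small, and write $\eta_{ij}=x_j-x_i$ for the shortest displacement. MEEC seeks areas $a_{ij}=a_{ji}$ on the edges $0<|\eta_{ij}|<\epsilon$ satisfying [1, Appendix B]
$$
\sum_j a_{ij}\eta_{ij}=0,\qquad \sum_j a_{ij}\eta_{ij}\eta_{ij}^{\top}=2m_iI\qquad\text{for every }i. \tag{1}
$$
A solution is a *nonnegative star* if all areas are nonnegative, and a *positive star* if all are positive. Its *stencil norm* is
$$
\Lambda(a)=\max_i\frac1{2dm_i}\sum_j|a_{ij}|\,|\eta_{ij}|^2 .
$$
Thus $\Lambda\ge1$, with equality exactly for nonnegative stars. Let $\Lambda_{\min}$ be its minimum over all solutions. For signed areas, the Taylor argument of [1, Appendix C] gives truncation error $O(\Lambda\epsilon)$.

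**Kernel volumes.** Let $\phi\ge0$ be bounded, even and supported in the unit ball, with integral one. Put $\phi_\epsilon=\epsilon^{-d}\phi(\cdot/\epsilon)$. The kernel volumes are
$$
m_i\propto\Big(\sum_{j\ne i}\phi_\epsilon(\eta_{ij})\Big)^{-1}.
$$
The choice in [1] is $\phi(z)\propto(1-|z|)_+^2$. A vanishing denominator counts as infeasibility.

**Notation.** We write
$$
F^*(x)=\sup_{B(x,\epsilon)}|F|,\qquad \|g\|_\epsilon=\sup_z\frac1{|B(z,\epsilon)|}\int_{B(z,\epsilon)}|g| .
$$
Let $G$ be the mean-zero solution of $\Delta G=\delta_0-1$. The *potential* of the volumes is $U_\mu=G*\mu$.

For a smooth vector field $v$, define the symmetric 4-tensor $\mathsf Dv$ by $\mathsf Dv:z^{\otimes4}=(z\cdot\nabla)^3(z\cdot v)$. Its double trace is $\Delta\operatorname{div}v$. Averaging over $\epsilon$-balls gives
$$
\Big|\int g\,\Delta\operatorname{div}v\Big|\le d\,\|g\|_\epsilon\int(\mathsf Dv)^* . \tag{2}
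$$
Averaging and a covering argument also give
$$
\sup_z\mu(B(z,\epsilon))\le C\epsilon^d\quad\Longrightarrow\quad\int F^*d\mu\le C'\int F^*dx . \tag{3}
$$

**Regular volumes.** By equivalence of norms on polynomials, there is $\delta=\delta(d)>0$ with the following property. If $B$ is a ball of radius at least $\epsilon/8$ and $\deg q\le3$, then $|q|\ge\frac12\sup_B|q|$ on a sub-ball of radius $\delta\epsilon$. Call $\mu$ *regular* if $|B|/10\le\mu(B)\le10|B|$ for every ball of radius $\delta\epsilon$.

## 4 Method

We dualize (1), replace the Lagrange multipliers by a smooth vector field, and test the volumes against that field:
$$
\text{multipliers }P\;\xrightarrow{\ \text{Korn inequality}\ }\;\text{field }w\;\xrightarrow{\ \text{quadrature}\ }\;\int\operatorname{div}w\,d\mu\;\xrightarrow{\ \text{duality}\ }\;\text{areas }a .
$$

### 4.1 A quadrature identity

A *multiplier* $P$ assigns a vector $v_x$ and a symmetric matrix $E_x$ to each node. Put
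$$
P(x,y)=v_x\cdot(y-x)+\tfrac12(y-x)^\top E_x(y-x),\qquad s_P(x,y)=P(x,y)+P(y,x).
$$
Symmetric areas solve (1) if and only if
$$
\int\operatorname{tr}E_x\,d\mu=\frac12\sum_{i,j}a_{ij}\,s_P(x_i,x_j)\qquad\text{for every }P. \tag{4}
$$
A smooth field $v$ defines a multiplier $P^v$ by $v_x=v(x)$ and $E_x=\operatorname{sym}\nabla v(x)$. Write $s^v=s_{P^v}$.

**Lemma 1 (Quadrature identity).** *We have*
$$
s^v(x,x+\eta)=\frac12\int_0^1t(1-t)\,\mathsf Dv(x+t\eta):\eta^{\otimes4}\,dt . \tag{5}
$$
*Consequently, every solution of (1) satisfies*
$$
\Big|\int\operatorname{div}v\,d\mu\Big|\le\frac d{12}\,\Lambda(a)\,\epsilon^2\int(\mathsf Dv)^*d\mu . \tag{6}
$$

*Proof.* Let $g(t)=\eta\cdot v(x+t\eta)$. The left side of (5) is $\frac12(g'(0)+g'(1))-g(1)+g(0)$. Two integrations by parts turn this into $\frac12\int_0^1t(1-t)g'''$. Substituting in (4) gives (6). ∎

This suggests measuring the volumes by
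$$
\Gamma_\epsilon(\mu)=\sup\Big\{\int\operatorname{div}v\,d\mu:\ \int(\mathsf Dv)^*dx\le1\Big\}.
$$
By (2),
$$
\Gamma_\epsilon(\mu)\le d\,\|U_\mu\|_\epsilon. \tag{7}
$$

### 4.2 Construction of the areas

The next lemma shows that smooth fields detect every obstruction. Define
$$
\|P\|=\int\big(\epsilon^{-1}|v_x|+|E_x|\big)d\mu,\qquad S(P)=\epsilon^{-d-2}\iint_{|x-y|<\epsilon/2}|s_P|\,d\mu\,d\mu .
$$

**Lemma 2 (Korn inequality for the moment system).** *If $\mu$ is regular, then for every $P$ there is a smooth field $w$ such that*
$$
\|P-P^w\|+\sum_{k=0}^3\epsilon^{2+k}\int(\nabla^k\mathsf Dw)^*dx\le C(d)\,S(P).
$$

The proof is in Appendix A.

A *profile* is a smooth even function $k$, positive in the open unit ball and zero outside, with $\int zz^\top k\,dz=2I$. Let
$$
\mathcal K=\Big\{\frac1{24}\int z^{\otimes4}k(z)\,dz:\ k\text{ a profile}\Big\}.
$$
This is a nonempty bounded convex set of symmetric 4-tensors. It is open, because even perturbations supported in $B(0,1/2)$ can change second and fourth moments independently.

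**Proposition 3 (Construction).** *For every compact $\mathcal C\subset\mathcal K$ there is $\theta>0$ with the following property. Let $T:\mathbb T\to\mathcal C$ be smooth and let $\epsilon\le\epsilon_0(\mathcal C,T)$. If*
$$
\Big|\int\operatorname{div}v\,d\mu-\epsilon^2\int T:\mathsf Dv\Big|\le\theta\epsilon^2\int(\mathsf Dv)^*\qquad\text{for all smooth }v, \tag{8}
$$
*then $\mu$ admits a positive star.*

Thus variations in the fourth moment of the stencil can absorb errors in the volumes. The proof is in Appendix B.

### 4.3 Analysis of feasibility

**Theorem 1 (Criterion for arbitrary volumes).** *There are $c,C,\epsilon_0>0$, depending only on $d$, such that the following hold for every $\mu$ and every $\epsilon\le\epsilon_0$.*

*(a) If a nonnegative star exists, then $\Gamma_\epsilon(\mu)\le C\epsilon^2$.*

*(b) If $\Gamma_\epsilon(\mu)\le c\epsilon^2$, then a positive star exists.*

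*(c) If $\mu$ is regular, then (1) is solvable and*
$$
c\big(1+\epsilon^{-2}\Gamma_\epsilon(\mu)\big)\le\Lambda_{\min}\le C\big(1+\epsilon^{-2}\Gamma_\epsilon(\mu)\big).
$$

For fixed volumes, $\Gamma_\epsilon$ decreases with $\epsilon$. Parts (a) and (b) therefore determine the critical radius up to a constant factor.

To obtain the exact transition, let $H(F)=\sup_{T\in\mathcal K}T:F$. For $u\in C(\mathbb T)$ define
$$
\mathcal E(u)=\sup\Big\{\int u\,\Delta\operatorname{div}v:\ \int H(\mathsf Dv)\le1\Big\}.
$$
Since $\mathcal K$ is open and $\int\mathsf Dv=0$, we have $\int H(\mathsf Dv)\ge c\int|\mathsf Dv|$. Hence $\mathcal E$ is a continuous sublinear functional on $C(\mathbb T)$, vanishing only on constants. In one dimension, $\mathcal K=(0,1/12)$ and $\mathcal E(u)=12(\max u-\min u)$.

**Theorem 2 (Sharp criterion).** *Let $u\in C(\mathbb T)$ satisfy $\mathcal E(u)\ne1$. There is $\vartheta=\vartheta(u)>0$ such that, whenever $\epsilon\le\vartheta$ and $\|\epsilon^{-2}U_\mu-u\|_\epsilon\le\vartheta$:*

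- *if $\mathcal E(u)<1$, a positive star exists;*
- *if $\mathcal E(u)>1$, no nonnegative star exists.*

Both theorems are proved in Appendix B.

## 5 Results

Let $X$ be a Poisson process of intensity $n\to\infty$ on $\mathbb T$, and let $\epsilon=\epsilon_n\to0$. The mean degree is proportional to $N=n\epsilon^d$.

For $d\le3$, let $W$ be white noise on $\mathbb T$. The membrane field $\mathcal U=G*W$ is almost surely continuous. Set
$$
\Psi_d(t)=\mathbb P\big(\mathcal E(\mathcal U)\le t\big),\qquad c_\phi=\sqrt2\,\|\phi*\phi-\phi\|_{L^2}.
$$
We have $c_\phi>0$, since the continuous function $\hat\phi$ equals one at zero and tends to zero at infinity. The function $\Psi_d$ is continuous, with $\Psi_d(0)=0$, $\Psi_d(\infty)=1$ and $0<\Psi_d<1$ in between (Appendix D).

**Theorem 3 (Threshold for the MEEC volumes).** *Give $X$ the kernel volumes. There is $A=A(d,\phi)$ such that the following hold.*

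*(a) Let $d\le3$ and $n\epsilon^{(d+4)/2}\to\lambda\in[0,\infty]$. Then*
$$
\mathbb P(\text{a positive star exists})\longrightarrow\Psi_d(\lambda/c_\phi).
$$
*The same limit holds for nonnegative stars.*

*(b) Let $d\ge4$. With probability tending to one, a positive star exists if $N\ge A\log n$, and (1) has no solution if $N\le A^{-1}\log n$.*

*(c) Let $d\le3$, $N\ge A\log n$ and $n\epsilon^{(d+4)/2}\to0$. Then (1) is solvable with probability tending to one. Moreover, $n\epsilon^{(d+4)/2}\Lambda_{\min}$ and its reciprocal are bounded in probability.*

*For equal volumes $m_i=1/|X|$, parts (a) and (c) hold with $n^{1/2}\epsilon^2$ in place of $n\epsilon^{(d+4)/2}$ and $1$ in place of $c_\phi$. Part (b) holds for $d\ge5$.*

The proof is in Appendices C and D.

**Number of neighbors.** The critical mean degree has the following order.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
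| Kernel volumes | $n^{3/5}$ | $n^{1/3}$ | $n^{1/7}$ | $\log n$ | $\log n$ |
| Equal volumes | $n^{3/4}$ | $n^{1/2}$ | $n^{1/4}$ | not determined | $\log n$ |

The kernel rule suppresses the linear part of the sampling noise, and the remaining quadratic part sets the threshold. Changing $\phi$ cannot change the exponent. Within the critical window for $d\le3$, feasibility remains random in the limit.

**Quasi-uniform clouds.** The obstruction also occurs without randomness. On one half of the two-dimensional torus take a square lattice of spacing $h$, and on the other half one of spacing $h/2$. Use the kernel of [1] with $\epsilon=th$.

Away from the interfaces, the kernel counts are $\kappa(t)$ and $\kappa(2t)$, where $\kappa(t)=\sum_{k\in\mathbb Z^2\setminus0}(1-|k|/t)_+^2$. There are arbitrarily large $t$ with $\kappa(2t)\ne4\kappa(t)$. Otherwise, convergence of Riemann sums would make $\kappa(t)/t^2$ eventually constant, whereas $\kappa$ is piecewise polynomial in $1/t$.

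Fix a sufficiently large such $t$ and let $h\to0$. The volumes are regular, so (1) is solvable. They converge weakly to a nonconstant density $\rho$. Choose a smooth $u$ with $\int\rho\,\Delta u\ne0$. By (6) with $v=\nabla u$, every solution has $\Lambda\ge ch^{-2}$. Symmetry also gives
$$
\sum_im_i\Big(\Delta u(x_i)-\frac1{m_i}\sum_ja_{ij}\big(u(x_j)-u(x_i)\big)\Big)=\int\Delta u\,d\mu\longrightarrow\int\rho\,\Delta u\ne0 .
$$
The truncation error therefore does not tend to zero. The $O(h)$ estimate in [1] needs a bound on $\Lambda$, which quasi-uniformity and bounded degree do not provide.

## 6 Conclusion

Positive areas exist when the virtual volumes are accurate to order $\epsilon^2$ in the norm $\Gamma_\epsilon$, and up to constants only then. On random clouds, the MEEC volumes meet this requirement at the connectivity scale precisely when $d\ge4$. In lower dimensions, a bounded stencil norm requires either different volumes or polynomially many neighbors.

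**Limitations.** Our existence results concern the torus. The nonexistence proof for $\lambda=0$ uses only an interior ball, so it applies under any boundary treatment. We establish feasibility of the positivity-constrained program; its equality-only minimizer may still have negative entries. The results are asymptotic and do not address the accuracy of the trained models at the resolutions used in [1].

## A Korn inequality for the moment system

We prove Lemma 2. Choose a maximal $\epsilon/32$-separated set of centers $z$, and put $B_z=B(z,\epsilon/4)$. Define
$$
S_z=\epsilon^{-d-2}\iint_{B_z\times B_z}|s_P|\,d\mu\,d\mu .
$$
Bounded overlap gives $\sum_zS_z\le CS(P)$. By regularity, every ball $B$ of radius between $\epsilon/8$ and $\epsilon$ satisfies
$$
\mu(B)\le C\epsilon^d,\qquad\int_B|q|\,d\mu\ge c\epsilon^d\sup_B|q|\quad(\deg q\le3). \tag{9}
$$

**Local approximation.** Let $\Pi$ be the orthogonal projection of $L^2(\mu|_{B_z})$ onto quadratic polynomials. By (9), its kernel is $O(\epsilon^{-d})$, so its norm on $L^1$ is bounded by $C$. Write $\Pi_x,\Pi_y$ for its action in the two variables.

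The function $F=\Pi_xP$ is quadratic in each variable. Let $\omega(x,y)=\frac12(F(x,y)-F(y,x))$. Since $P(y,x)$ is already quadratic in $x$,
$$
(I-\Pi_x)s_P=P-F,\qquad(\Pi_x\Pi_ys_P)(x,y)=F(x,y)+F(y,x).
$$
Therefore $P-\omega=(I-\Pi_x)s_P+\frac12\Pi_x\Pi_ys_P$, and
$$
\iint_{B_z\times B_z}|P-\omega|\,d\mu\,d\mu\le C\epsilon^{d+2}S_z .
$$

Since $\omega(x,x)=0$, we can write $\omega(x,x+\eta)=w_z(x)\cdot\eta+\frac12\eta^\top E^z(x)\eta$, with $\deg w_z\le3$. Expand the identity $\omega(x,x+\eta)+\omega(x+\eta,x)=0$ in $\eta$. The second-order terms give $E^z=\operatorname{sym}\nabla w_z$, so $\omega=P^{w_z}$. The fourth-order terms then give $\mathsf Dw_z=0$, by (5).

Applying (9) to the quadratic $y\mapsto(P-\omega)(x,y)$ yields
$$
\int_{B_z}\big(\epsilon^{-1}|v_x-w_z(x)|+|E_x-\operatorname{sym}\nabla w_z(x)|\big)d\mu\le CS_z . \tag{10}
$$

**Patching.** Write $z'\sim z$ if $|z-z'|\le\epsilon/8$. In that case $B(z,\epsilon/8)\subset B_z\cap B_{z'}$. On this ball, (9) and (10) give
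$$
|\nabla^k(w_z-w_{z'})|\le C_k\epsilon^{1-d-k}(S_z+S_{z'}).
$$
Take a partition of unity with $\operatorname{supp}\chi_z\subset B(z,\epsilon/16)$ and $|\nabla^k\chi_z|\le C_k\epsilon^{-k}$. Set $w=\sum_z\chi_zw_z$. On $B(z,\epsilon/16)$ we have $w-w_z=\sum_{z'\sim z}\chi_{z'}(w_{z'}-w_z)$, so
$$
|\nabla^k(w-w_z)|\le C_k\epsilon^{1-d-k}\sum_{z'\sim z}S_{z'} .
$$
Sum over $z$. The cases $k=0,1$, together with (10), bound $\|P-P^w\|$. The cases $3\le k\le6$, together with $\mathsf Dw_z=0$, bound the remaining terms. ∎

## B Existence of the areas

We use two preliminary facts.

**Test fields.** Let $\epsilon\le r\le1/10$, and let $f$ be smooth and supported in $B(z,2r)$. Put $[f]_r=\max_{k\le3}r^k\|\nabla^kf\|_\infty$. The field $v_f=\nabla G*f$ satisfies
$$
\operatorname{div}v_f=f-\int f,\qquad(\mathsf Dv_f)^*(x)\le C[f]_r\,r^{-2}\big(1+|x-z|/r\big)^{-d-2}. \tag{11}
$$
For $|x-z|\le5r$, place three derivatives on $f$ and use $|\nabla G(x)|\le C|x|^{1-d}$. Elsewhere use $|\nabla^4G(x)|\le C|x|^{-d-2}$.

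**Duality.** Suppose a linear functional on multipliers satisfies $|\ell(P)|\le\alpha S(P)$. By Hahn–Banach in $L^1(\mu\otimes\mu)$, there is a symmetric function $b$ with
$$
\ell(P)=\frac12\iint b\,s_P\,d\mu\,d\mu,\qquad|b(x,y)|\le2\alpha\epsilon^{-d-2}\mathbf 1_{|x-y|<\epsilon/2}. \tag{12}
$$

### Proof of Proposition 3

Constants $c,C$ depend only on $d$ and $\mathcal C$, while $C_T$ may also depend on $T$. We choose $\theta$ first, and then $\epsilon_0$ so that every occurrence of $C_T\epsilon$ is at most $\theta$.

**Step 1: equidistribution.** Test (8) with $v_f$ at $r=\epsilon$. Moving all derivatives onto $T$ gives $|\int T:\mathsf Dv_f|\le C_T\|f\|_{L^1}$. Hence (11) implies
$$
\Big|\int f\,d\mu-\int f\,dx\Big|\le C\theta\epsilon^d[f]_\epsilon . \tag{13}
$$
Approximating indicators of balls from above and below shows that $\mu$ is regular when $\theta$ is small.

**Step 2: approximate areas.** Choose profiles $k_{T'}$ depending smoothly on $T'$ near $\mathcal C$, with $\frac1{24}\int z^{\otimes4}k_{T'}=T'$. The perturbations in §4.2 provide local choices, and a partition of unity joins them. Define
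$$
K(x,y)=\epsilon^{-d-2}\,k_{T(\bar x)}\big((y-x)/\epsilon\big),
$$
where $\bar x$ is the midpoint of the edge. This kernel is symmetric and positive on all edges. It satisfies $[K(x,\cdot)]_\epsilon\le C\epsilon^{-d-2}$, and $K\ge c\epsilon^{-d-2}$ when $|x-y|<\epsilon/2$.

The residual in (4) of the areas $m_im_jK(x_i,x_j)$ is
$$
\ell(P)=\int\Big(\operatorname{tr}E_x-\int K(x,y)P(x,y)\,d\mu(y)\Big)d\mu(x).
$$
Replace $d\mu(y)$ by $dy$ using (13), and then replace $T(\bar x)$ by $T(x)$. The inner integral becomes exactly $\operatorname{tr}E_x$. Thus
$$
|\ell(P)|\le(C\theta+C_T\epsilon)\|P\|\le C\theta\|P\| . \tag{14}
$$

**Step 3: smooth multipliers.** Given $P$, take $w$ from Lemma 2 and put $g=Ks^w$. By (5),
$$
[g(x,\cdot)]_\epsilon\le C\epsilon^{-d}\sum_{k\le3}\epsilon^{2+k}(\nabla^k\mathsf Dw)^*(x).
$$
Apply (13) in each variable, followed by (3) and Lemma 2. This gives
$$
\Big|\iint g\,d\mu\,d\mu-\iint g\,dx\,dy\Big|\le C\theta S(P).
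$$
Using (5) again and translating $x$,
$$
\frac12\iint g\,dx\,dy=\frac{\epsilon^2}4\int_0^1t(1-t)\iint k_{T(x+(1/2-t)\epsilon z)}(z)\,\mathsf Dw(x):z^{\otimes4}\,dz\,dx\,dt .
$$
This differs from $\epsilon^2\int T:\mathsf Dw$ by at most $C_T\epsilon^3\int|\mathsf Dw|\le C\theta S(P)$. Since $\ell(P^w)=\int\operatorname{div}w\,d\mu-\frac12\iint g\,d\mu\,d\mu$, hypothesis (8) yields $|\ell(P^w)|\le C\theta S(P)$.

**Step 4: correction.** Apply (14) to $P-P^w$. With Step 3, this gives $|\ell(P)|\le C\theta S(P)$ for every $P$. Take $b$ from (12). By (4), the areas
$$
a_{ij}=m_im_j(K+b)(x_i,x_j)
$$
solve (1). For small $\theta$ we have $|b|\le K/2$, so they are positive. ∎

### Proof of Theorem 1

(a) Put $M=\sup_z\mu(B(z,r))$. Let $f\ge0$ equal one on $B(z,r)$ and be supported in $B(z,2r)$, with $[f]_r\le C$. Combining (6) and (11), and taking the supremum over $z$, gives
$$
M\le Cr^d+C(\epsilon/r)^2M.
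$$
Choose $r$ to be a large dimensional multiple of $\epsilon$. Then $M\le C\epsilon^d$, and (3) and (6) prove the claim.

(b) Apply Proposition 3 with a constant $T$. In this case $\int T:\mathsf Dv=0$.

(c) Lemma 2 gives
$$
\Big|\int\operatorname{tr}E_x\,d\mu\Big|\le C\|P-P^w\|+\Gamma_\epsilon\int(\mathsf Dw)^*\le C(1+\epsilon^{-2}\Gamma_\epsilon)S(P).
$$
By (12) and (4), there is a solution with $|a_{ij}|\le C(1+\epsilon^{-2}\Gamma_\epsilon)\epsilon^{-d-2}m_im_j$. Regularity gives the upper bound on $\Lambda$. The lower bound follows from (3), (6) and $\Lambda\ge1$. ∎

### Proof of Theorem 2

Suppose $\mathcal E(u)<\alpha<1$. The linear functional $\mathsf Dv\mapsto\int u\,\Delta\operatorname{div}v$ is dominated by the sublinear functional $F\mapsto\alpha\int H(F)$ on $L^1$. Hahn–Banach represents it by a bounded tensor field with values in $\alpha\overline{\mathcal K}$ almost everywhere.

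Fix $T_0\in\mathcal K$. Adding the constant $(1-\alpha)T_0$ does not change the pairing with $\mathsf Dv$. The resulting field takes values in the compact convex set
$$
\mathcal C=\alpha\overline{\mathcal K}+(1-\alpha)T_0\subset\mathcal K.
$$
Take $\theta=\theta(\mathcal C)$ from Proposition 3. Mollify both the field and $u$ to obtain a smooth $T:\mathbb T\to\mathcal C$ and a function $u'$ such that
$$
\int T:\mathsf Dv=\int u'\,\Delta\operatorname{div}v,\qquad\|u-u'\|_\infty\le\frac\theta{2d}.
$$
If $\vartheta\le\min\{\theta/(2d),\epsilon_0(\mathcal C,T)\}$, then (2) implies (8). A positive star therefore exists.

Now suppose $\mathcal E(u)>1$, and fix $v$ with $\int u\,\Delta\operatorname{div}v>\int H(\mathsf Dv)$. For a nonnegative star, the measure
$$
\nu_i=\frac{\epsilon^2}{m_i}\sum_ja_{ij}\delta_{\eta_{ij}/\epsilon}
$$
has second moment $2I$. Its fourth moment divided by $24$ lies in $\overline{\mathcal K}$. To see this, symmetrize it, mollify radially, add a small multiple of a profile, and renormalize. Hence (4) and (5) give
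$$
\int\epsilon^{-2}U_\mu\,\Delta\operatorname{div}v\le\int H(\mathsf Dv)\,d\mu+C_v\epsilon .
$$
Along any sequence with $\vartheta\to0$, we have $\epsilon^{-2}U_\mu\to u$ in $L^1$ and $\mu\to dx$ weakly. The inequality then contradicts the choice of $v$. ∎

## C Fluctuations of the volumes

Assume $N\to\infty$. Constants may depend on $d$ and $\phi$, and $\|\cdot\|_p$ denotes the norm in $L^p(\mathbb P)$. Let $\xi=\sum_{x\in X}\delta_x-n\,dx$, and write $I_2(g)=\iint_{x\ne y}g\,d\xi\,d\xi$.

We use the Mecke and moment formulas for Poisson processes [13]. In particular, $\operatorname{Var}I_2(g)=2n^2\|g\|_{L^2}^2$ for symmetric $g$. We also use Bernstein's inequality:
$$
\Big\|\int g\,d\xi\Big\|_p\le C\big(\sqrt{pn}\,\|g\|_{L^2}+p\|g\|_\infty\big). \tag{15}
$$

**Decomposition.** Put
$$
\zeta(x)=\frac1n\sum_{y\in X\setminus\{x\}}\phi_\epsilon(x-y)-1,\qquad\tilde\mu=\frac1n\sum_{x\in X}\frac{\delta_x}{1+\zeta(x)} .
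$$
Then $\mu=\tilde\mu/Z$, where $Z=\tilde\mu(\mathbb T)$. Let $\psi(t)=t^2/\max(1+t,\frac12)$, and define stationary random signed measures
$$
L(f)=\frac1n\int(f-\phi_\epsilon*f)\,d\xi,
$$
$$
R(f)=-\frac1{n^2}I_2\big(f(x)\phi_\epsilon(x-y)\big)+\frac1n\sum_{x\in X}f(x)\psi(\zeta(x)).
$$

Let $\mathcal A$ be the event that $|\zeta|\le\frac12$ at every node and that every ball of radius $\delta\epsilon$ contains between $\frac23$ and $\frac32$ times its expected number of nodes. If $N\ge A\log n$ with $A$ large, Chernoff bounds and a union bound give $\mathbb P(\mathcal A)\to1$. If $N/\log n\to\infty$, the same bounds give $Z\to1$ in probability.

On $\mathcal A$, we have $Z\in[4/9,3]$ and $\mu$ is regular. The identity $(1+t)^{-1}=1-t+t^2/(1+t)$ also gives, on $\mathcal A$,
$$
\tilde\mu(f)=L(f)+R(f)\qquad\text{whenever }\int f=0 . \tag{16}
$$

Set $\sigma=n^{-1}\epsilon^{-d/2}=(nN)^{-1/2}$. For equal volumes, use instead $\tilde\mu=n^{-1}\sum_x\delta_x$, $L=0$, $R=\xi/n$, $\sigma=n^{-1/2}$ and $c_\phi=1$.

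**Lemma 4.** *Let $f$ be bounded with mean zero.*

*(i) For even $p\le N$,*
$$
\|R(f)\|_p\le C\big(\sqrt p\,\sigma\|f^*\|_{L^2}+p\|f\|_\infty/n\big).
$$

*(ii) If $f$ is fixed and smooth, then $R(f)/\sigma$ converges in law to $\mathcal N(0,c_\phi^2\|f\|_{L^2}^2)$.*

*Proof.* For equal volumes, these are (15) and the ordinary central limit theorem. We treat kernel volumes.

**Local moments.** Suppose $g$ is supported in a set of measure $C\epsilon^d$. For even $p\le6N$,
$$
\Big\|\int g\,d\xi\Big\|_p\le C\sqrt{pN}\Big(\epsilon^{-d}\int|g|^p\Big)^{1/p}. \tag{17}
$$
Indeed, the $p$th moment is the sum of $\prod_{J\in\pi}\big(n\int g^{|J|}\big)$ over partitions $\pi$ of $\{1,\dots,p\}$ without singletons. Hölder's inequality reduces this to the case where $g$ is constant on its supporting set, which is covered by (15). In particular, $\|\zeta(x)\|_p\le C\sqrt{p/N}$.

Partition $\mathbb T$ into congruent cubes $Q$ of side between $\epsilon$ and $2\epsilon$. By Hölder and Mecke,
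$$
\mathbb E\Big(\sum_{x\in X\cap Q}|\zeta(x)|^k\Big)^p\le n\int_Q\mathbb E\big[(1+|X\cap Q|)^{p-1}|\zeta(x)|^{kp}\big]dx .
$$
Cauchy–Schwarz then gives, for $k=2,3$ and even $p\le N$,
$$
\Big\|\sum_{x\in X\cap Q}|\zeta(x)|^k\Big\|_p\le CN(p/N)^{k/2}. \tag{18}
$$

For the double integral we decouple as in [14]. Color the points independently with two equally likely colors, and let $\xi_1,\xi_2$ be the resulting independent compensated processes. Then
$$
I_2(g)=4\,\mathbb E\Big[\iint g\,d\xi_1d\xi_2\,\Big|\,X\Big].
$$
If $g$ is supported in a product of sets of measure $C\epsilon^d$, Jensen's inequality and two applications of (17) give $\|I_2(g)\|_p\le CpN\|g\|_\infty$.

Put $Y_Q=R(f\mathbf 1_Q)$ and $f_Q=\sup_Q|f|$. Since $\psi(t)\le2t^2$, we conclude that
$$
\|Y_Q\|_p\le Cp\,f_Q/n\qquad\text{for even }p\le N. \tag{19}
$$

**Proof of (i).** Stationarity gives $\mathbb ER(f)=0$. Each $Y_Q$ depends only on the points within distance $\epsilon$ of $Q$. The cubes therefore split into boundedly many classes, each consisting of independent variables.

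Within a class, center and symmetrize the variables, and expand the $p$th power of their sum. By (19), each term is dominated by the corresponding term for independent Laplace variables of scales $Cf_Q/n$. Bernstein's inequality for those variables gives
$$
\|R(f)\|_p\le\frac Cn\Big(\sqrt p\,\Big(\sum_Qf_Q^2\Big)^{1/2}+p\max_Qf_Q\Big).
$$
Finally, $\sum_Qf_Q^2\le C\epsilon^{-d}\|f^*\|_{L^2}^2$.

**Proof of (ii).** We make three replacements in the second term of $R(f)$. Each error has variance $O(\sigma^2/N)$.

First replace $\psi(\zeta)$ by $\zeta^2$. The error bound follows from $|\psi(t)-t^2|\le2|t|^3$, (18) and finite-range dependence.

Next replace $n^{-1}\sum_{x\in X}f(x)\zeta(x)^2$ by $\int f\zeta^2$. Put $j=f\zeta^2$, and let $D_y$ denote the change caused by adding a point at $y$. The Skorokhod isometry [15] and Cauchy–Schwarz give
$$
\mathbb E\Big(\sum_{x\in X}j(x)-n\int j\Big)^2\le n\int\mathbb Ej^2+n^2\iint\mathbb E\big(D_yj(x)\big)^2dx\,dy .
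$$
Here $\mathbb Ej^2\le CN^{-2}$ and $\mathbb E(D_yj(x))^2\le CN^{-3}\mathbf 1_{|x-y|\le\epsilon}$. The right side is $O(n/N^2)$, as required.

Finally, expand $\int f\zeta^2$ and discard the diagonal term $n^{-2}\sum_{x\in X}(f*\phi_\epsilon^2)(x)$. Its variance is $O(n^{-3}\epsilon^{-2d})=O(\sigma^2/N)$.

What remains of $R(f)$ is $n^{-2}I_2(g)$, where
$$
g(x,y)=\int f(z)\phi_\epsilon(z-x)\phi_\epsilon(z-y)\,dz-\frac{f(x)+f(y)}2\,\phi_\epsilon(x-y).
$$
Since $f$ is smooth,
$$
g(x,y)=f(x)(\phi_\epsilon*\phi_\epsilon-\phi_\epsilon)(x-y)+O(\epsilon^{1-d})\mathbf 1_{|x-y|\le2\epsilon}.
$$
Thus $\operatorname{Var}R(f)/\sigma^2\to c_\phi^2\|f\|_{L^2}^2$.

We finish by the cumulant method [16]. By (19), each $Y_Q/\sigma$ is $O(\epsilon^{d/2})$ in every fixed $L^p$. Finite-range dependence leaves only $O_k(\epsilon^{-d})$ nonzero joint cumulants of order $k$. The $k$th cumulant of $R(f)/\sigma$ is therefore $O_k(\epsilon^{d(k/2-1)})$, which tends to zero for $k\ge3$. ∎

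## D The threshold and its limit law

### Bounds on the potential

Assume $N\ge A\log n$. Let $\gamma_t$ be the heat kernel on $\mathbb T$, and set
$$
q_t=\gamma_t-1,\qquad G_t=\gamma_t*G=-\int_t^\infty q_s\,ds.
$$
Fix $\beta\in(0,1]$ and put $\tau=\beta\epsilon^2$. On $\mathcal A$, (16) gives
$$
ZU_\mu=(G-G_\tau)*\tilde\mu+G_\tau*L+G_\tau*R . \tag{20}
$$
The $\epsilon$-ball averages of $\gamma_t*\tilde\mu$ are bounded on $\mathcal A$. Integrating over $0<t<\tau$ yields
$$
\|(G-G_\tau)*\tilde\mu\|_\epsilon\le C\beta\epsilon^2 . \tag{21}
$$

For a stationary random function $g$ and $t\le1$, Hölder and Fubini give
$$
\big\|\sup|\gamma_t*g|\big\|_p\le Ct^{-d/(2p)}\|g(0)\|_p . \tag{22}
$$
Let $p_n$ be the least even integer exceeding $\log n$. Then $\tau^{-d/(2p_n)}\le C_\beta$. We apply (22) using $G_\tau=\gamma_{\tau/2}*G_{\tau/2}$.

**The linear term.** Heat kernel bounds give $|\nabla^2G_t(x)|\le C(\sqrt t+|x|)^{-d}$. Since $\phi$ is even,
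$$
|G_{\tau/2}-\phi_\epsilon*G_{\tau/2}|(x)\le C_\beta\epsilon^2(\epsilon+|x|)^{-d}.
$$
Thus (15) and (22) imply
$$
\big\|\sup|G_\tau*L|\big\|_{p_n}\le C_\beta\epsilon^2\sqrt{\log n/N}. \tag{23}
$$

**The remainder for $d\ge4$.** Here $|G_{\tau/2}(x)|\le C_\beta(\epsilon+|x|)^{2-d}$. Hence $\|G_{\tau/2}^*\|_{L^2}\le C_\beta\epsilon^{2-d/2}$, with an extra factor $\sqrt{\log n}$ when $d=4$. For kernel volumes, Lemma 4(i) and (22) give
$$
\big\|\sup|G_\tau*R|\big\|_{p_n}\le C_\beta\epsilon^2\,\frac{\log n}N . \tag{24}
$$
For equal volumes and $d\ge5$, they give the bound in (23) instead.

**The remainder for $d\le3$.** For $\tau/2\le t\le1$,
$$
\|q_t^*\|_{L^2}\le C_\beta t^{-d/4},\qquad\|q_t\|_\infty/n\le C_\beta\sigma t^{-d/4}.
$$
Use Lemma 4(i) and (22) with $p=12$ and $q_t=\gamma_{t/2}*q_{t/2}$. Since $d/4+d/24\le7/8$,
$$
\mathbb E\sup|q_t*R|\le C_\beta\sigma t^{-7/8}\qquad(\tau\le t\le1).
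$$
Consequently,
$$
\mathbb E\sup|(G_\tau-G_t)*R|\le C_\beta\sigma t^{1/8}. \tag{25}
$$
The same argument for white noise shows that $G_t*W\to\mathcal U$ in $C(\mathbb T)$ as $t\to0$.

By Lemma 4 and linearity, the nonzero Fourier modes of $R/\sigma$ converge jointly to those of $c_\phi W$. Their second moments are uniformly bounded. For fixed $t>0$, the Fourier coefficients of $G_t$ are summable, so $\sigma^{-1}G_t*R$ converges in law to $c_\phi G_t*W$ in $C(\mathbb T)$. Letting $t\to0$ and using (25), we obtain for each fixed $\beta$
$$
\sigma^{-1}G_\tau*R\ \Longrightarrow\ c_\phi\,\mathcal U\qquad\text{in }C(\mathbb T). \tag{26}
$$

### Properties of the limit law

The variable $\mathcal E(\mathcal U)$ is almost surely positive. It is unbounded, because it dominates a nondegenerate Gaussian variable. Also $\Psi_d(t)>0$ for $t>0$, because a centered Gaussian measure on $C(\mathbb T)$ charges every ball about zero.

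Gaussian measures are log-concave [17], and $\mathcal E$ is convex. Hence $\Psi_d$ is log-concave, and therefore continuous on $(0,\infty)$. It is right-continuous at zero.

### Proof of Theorem 3

For both choices of volumes, the parameter in the theorem is $\epsilon^2/\sigma$. We use the standard fact that, if $N\le c\log n$ with $c=c(d)$ small, the graph has an isolated node with probability tending to one [18]. At such a node (1) fails.

**Part (b).** Isolated nodes give the negative statement. For the positive statement, choose $\beta$ small in (21), and then $A$ large in (23) and (24). By Markov's inequality, each supremum exceeds $e$ times its moment bound with probability at most $1/n$. Now (7), (20) and Theorem 1(b) give a positive star with probability tending to one.

**Part (c).** On $\mathcal A$ the volumes are regular, so Theorem 1(c) applies. Equations (20), (21), (23) and (26), with $\beta=1$, give $\|U_\mu\|_\epsilon=O_{\mathbb P}(\epsilon^2+\sigma)$. Thus $\Lambda_{\min}=O_{\mathbb P}(\sigma/\epsilon^2)$.

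For the lower bound, fix a smooth $v$ supported in $B(0,1/8)$ with $f=\operatorname{div}v\not\equiv0$. By (6) and (16),
$$
\Lambda_{\min}\ge c_v\epsilon^{-2}|L(f)+R(f)| . \tag{27}
$$
Here $L(f)=O_{\mathbb P}(\epsilon^2n^{-1/2})=o_{\mathbb P}(\sigma)$, while $R(f)/\sigma$ has a nondegenerate Gaussian limit. This proves (c).

**Part (a), $\lambda=\infty$.** In this case $N/\log n\to\infty$. Equations (20), (21), (23) and (26) give $\epsilon^{-2}\|U_\mu\|_\epsilon\le C\beta+o_{\mathbb P}(1)$. Choose $\beta$ small and apply (7) and Theorem 1(b).

**Part (a), $0<\lambda<\infty$.** Now $N$ grows as a power of $n$, and $Z\to1$ in probability. Let $\beta\to0$ sufficiently slowly in (20). We obtain
$$
\epsilon^{-2}U_\mu=u_n+r_n,\qquad u_n\Longrightarrow u:=\frac{c_\phi}\lambda\,\mathcal U\ \text{ in }C(\mathbb T),\qquad\|r_n\|_\epsilon\to0\ \text{ in probability}.
$$
Theorem 2 provides two open sets of triples $(u_n,\|r_n\|_\epsilon,\epsilon)$. The first contains $\{\mathcal E<1\}\times\{(0,0)\}$ and guarantees a positive star. The second contains $\{\mathcal E>1\}\times\{(0,0)\}$ and excludes a nonnegative star. Since $\mathbb P(\mathcal E(u)=1)=0$, the portmanteau theorem shows that both probabilities in the statement converge to
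$$
\mathbb P(\mathcal E(u)<1)=\Psi_d(\lambda/c_\phi).
$$

**Part (a), $\lambda=0$.** By passing to subsequences, it suffices to treat three cases.

If $N$ is bounded, isolated nodes exclude a solution.

Suppose $n\le N^8$. Then $N/\log n\to\infty$, and the right side of (27) tends to infinity in probability. For nonnegative areas, the derivation of (27) uses (1) only within distance $\epsilon$ of the support of $v$. Thus, with probability tending to one, no nonnegative areas satisfy (1) even at the nodes in $B(0,1/5)$. This event depends only on $X\cap B(0,1/4)$, since a common factor in the volumes does not affect feasibility.

Finally, suppose $N\to\infty$ and $n>N^8$. Put $r=(N^8/n)^{1/d}$ and dilate $X\cap B(0,r/4)$ by $1/r$. This gives a Poisson process in $B(0,1/4)$ with intensity $n'=N^8$ and graph radius $\epsilon'=N^{-7/d}$. Feasibility is invariant under this rescaling. For $d\le3$, both $n'(\epsilon')^{(d+4)/2}$ and $(n')^{1/2}(\epsilon')^2$ tend to zero. The local obstruction from the preceding case therefore applies. ∎
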